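\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title[Limit experiments of repeated quantum measurements]{Beyond Non Demolition:\\ the limit experiments of repeated quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A finite dimensional quantum system undergoes $n$ perfect indirect measurements that depend smoothly on an unknown parameter. We find the local limit of the statistical model formed by the whole record of outcomes. We do so at every value of the parameter, with no assumption of non demolition, ergodicity, purification, positivity or identifiability. The limit is always the observation, during one unit of time, of a continuous quantum measurement with diffusion and jumps. We characterise the points where this limit is mixed Gaussian, and prove that in every model they have full Lebesgue measure. Other limits occur even when the averaged dynamics mixes in one step.
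\end{abstract}

\maketitle

\section{Introduction}
A small quantum system is usually observed through probes, which interact with it one after the other and are then measured. The photon counting experiment \cite{guerlin} is a well known example. The experimenter sees only the record of the outcomes, and has to infer the parameters of the dynamics from it. Every outcome changes the state of the system, so the record is in general not Markovian. Its likelihood is the squared norm of a long product of matrices.

For Quantum Non Demolition (QND) measurements these matrices commute, and the record is a mixture of i.i.d.\ sequences \cite{BBB}. Benoist, Gamboa and Pellegrini \cite{BGP} deduced that, under positivity and identifiability assumptions, the model is locally asymptotically mixed normal (LAMN). The trajectory selects a sector at random, and the statistician then faces a Gaussian shift whose Fisher information depends on that sector. This leaves the question of what replaces the mixed Gaussian shift for a general measurement.

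The known results answer neighbouring questions. The quantum state of the unmeasured probes was studied in \cite{GK} for primitive dynamics and in \cite{GKG} for irreducible dynamics, where periodicity produces mixtures of Gaussian states. These limits bound what can be learned from a record, but they do not give its limit experiment. For the record itself, local asymptotic normality is known for time averages \cite{CBG}, and Poisson limits were found for pattern counts in a specially designed measurement \cite{GGG}. Finitely many parameter values are discriminated in \cite{BAP}, and many independent trajectories are used in \cite{KN}. The classical theory of hidden Markov models \cite{BRR} relies on positivity and on forgetting of the initial state. Both can fail here.

In this paper we answer the question for all perfect measurements, that is, those with one Kraus operator per outcome. Our only assumption is that the Kraus operators are twice continuously differentiable in the parameter. Theorem \ref{thm:main} states that, at \emph{every} point $\theta^*$, the laws of the record at $\theta^*+h/\sqrt n$ converge as statistical experiments to a continuous quantum measurement observed on $[0,1]$. In the limit the system jumps between finitely many observed sectors. Inside each sector it keeps a hidden quantum state, which is measured diffusively with a strength depending on $h$. Proposition \ref{prop:crit} says exactly when this limit is mixed Gaussian. Theorem \ref{thm:ae} shows that it is so at \emph{almost every} point of every model. The LAMN property of \cite{BGP} is therefore a general law of repeated measurements, and we know the form of all its exceptions. In particular, no estimator based on the record converges faster than $n^{-1/2}$ on a set of positive measure, although the quantum Fisher information of reducible dynamics can grow like $n^2$ \cite{MGLG}. We do not treat imperfect detection or the maximum likelihood estimator.

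The proof never expands the log likelihood, which may be infinite. As in \cite{BAP}, we run the dynamics for several parameter values side by side. We then follow test functions that are homogeneous of degree two in the unnormalised states, because the dynamics does not increase the bounds on their first two derivatives. The hidden state lives in the dark subspaces of Maassen and K\"ummerer \cite{MK}. For irreducible measurements, the chain of dark subspaces, its unitary group and its exponential attraction were obtained by Benoist, Pellegrini and Szczepanek \cite{BPS}, following \cite{BFPP}. Sectors beyond the QND case appear in \cite{BGrP}. We prove the versions we need, since we require reducible dynamics and a contraction that is linear in the distance. Continuous time limits of the state were known for weak interactions \cite{Pel} and for perturbed QND measurements \cite{BBT,BCFFS}. The passage to almost every parameter uses an idea of Le Cam \cite{LC}.
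\smallskip

Section \ref{sec:model} introduces the model and describes its sectors. Section \ref{sec:limit} proves the convergence to a continuous measurement, and Section \ref{sec:LAMN} deals with mixed normality. In Section \ref{sec:QND} we compute the limit around a QND measurement and in two toy models. A lemma on semigroups is left to the Appendix.

\section{Repeated measurements and their sectors}\label{sec:model}
Let $(\mathcal A,m)$ be a standard $\sigma$-finite space of outcomes and $\Theta$ an open subset of $\R^D$. Integrals with no indicated measure are taken over the outcomes. We write $M_{d,N}$ for the complex $d\times N$ matrices, $\|\cdot\|$ for the Hilbert--Schmidt norm, and $\pi_Y$ for the orthogonal projector onto a subspace $Y$ or onto the range of a matrix $Y$.

For $\theta\in\Theta$, let $V_\theta\in L^2(m;M_{d,d})$ satisfy $\int V_\theta^*V_\theta=1$, and put
$$W^{(n)}_\theta(a_1,\dots,a_n)=V_\theta(a_n)\cdots V_\theta(a_1).$$
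If the initial state is the density matrix $\varrho$, the first $n$ outcomes have the law
$$d\mathbb P^n_{\theta,\varrho}=\tr\big(W_\theta^{(n)}\varrho\, W_\theta^{(n)*}\big)\,dm^{\otimes n}.$$
The following assumption is in force throughout.
\medskip

\textbf{Assumption R:} The map $\theta\mapsto V_\theta$ is of class $C^2$ from $\Theta$ to $L^2(m;M_{d,d})$.
\medskip

We fix $\theta^*\in\Theta$ and write $V=V_{\theta^*}$ and $W=W^{(n)}=W^{(n)}_{\theta^*}$.

A function $f$ on a space of matrices is \emph{homogeneous} if $f(tX)=t^2f(X)$ for $t\ge0$. Let $\mathcal C(M_{d,N})$ be the space of real continuous homogeneous functions, normed by the supremum on the unit sphere. We call such a function \emph{$c$-Lipschitz} if
$$|f(X)-f(Y)|\le c\,(\|X\|+\|Y\|)\,\|X-Y\|,$$
and \emph{smooth} if it is $C^\infty$ away from $0$. A smooth $f$ is $C^1$ everywhere, with $f'(0)=0$ and $\|f'(X)-f'(Y)\|\le c\|X-Y\|$.

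The operator $\Pi f(X)=\int f(VX)$ is a positive contraction of $\mathcal C(M_{d,N})$. By the Cauchy--Schwarz inequality it preserves the class of $c$-Lipschitz functions. Its orbits are thus relatively compact, and by the mean ergodic theorem the Ces\`aro means of $\Pi^nf$ converge in norm to some $\Pi_\infty f$. For $N=d$, the functional $f\mapsto\Pi_\infty f(1)$ is given by a probability $\mu$ on the sphere $\|Z\|^2=d$. It follows that, for every $N$,
$$\Pi_\infty f(X)=\int f(ZX)\,\mu(dZ),\qquad \int Z^*Z\,\mu(dZ)=1.$$
Since $\Pi_\infty\Pi=\Pi_\infty^2=\Pi_\infty$, a homogeneous Borel function that is bounded on the sphere has the same integral at $Z$, at $VZ$ and at $Z_2Z_1$, under $\mu$, $m\otimes\mu$ and $\mu\otimes\mu$ respectively. Also, a closed cone that contains $W^{(n)}$ a.e.\ for every $n$ carries $\mu$. We set
$$\rho=\int ZZ^*\,d\mu,\qquad\text{so that}\qquad \int V\rho V^*=\int Z\rho Z^*\,d\mu=\rho.$$

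The first lemma replaces the decomposition of a QND record into i.i.d.\ components. We call the elements of $\cP$ \emph{sectors}, and those of $\cJ_\alpha$ \emph{frames}.

\begin{lemma}\label{lem:frames}
There are a finite set $\cP$ and, for each $\alpha\in\cP$, a probability $\nu_\alpha$ on the isometries $\C^{r_\alpha}\to\C^d$ with the following properties. Let $\cJ_\alpha$ be the support of $\nu_\alpha$, and $G_\alpha$ the compact group of unitaries $u$ such that $J\mapsto Ju$ preserves $\nu_\alpha$.
\begin{enumerate}
\item If $J\in\cJ_\alpha$, then $WJ$ and $ZJ$ belong a.e.\ to $\R_+\cJ_\alpha$. For $f\in\mathcal C(M_{d,N})$, $C\in M_{r_\alpha,N}$ and $J_0\in\cJ_\alpha$,
$$\int \Pi f(JC)\,\nu_\alpha(dJ)=\int f(JC)\,\nu_\alpha(dJ)=\Pi_\infty f(J_0C).$$
\item If $J\in\cJ_\alpha$, then $\ran Z=\ran ZJ$ for $\mu$-a.e.\ $Z$ such that $ZJ\ne0$.
\item If $J\in\cJ_\alpha$ and $J_1\in\cJ_\beta$ have the same range, then $\alpha=\beta$ and $J_1\in JG_\alpha$.
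\item For $\mu\otimes\mu$-a.e.\ $(Z_2,Z_1)$ with $Z_2Z_1\neq0$, the range of $Z_2$ is the range of a frame.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the smallest linear space containing $W^{(n)*}W^{(n)}$ a.e.\ for all $n\ge0$. Then $V^*\mathcal OV\subset\mathcal O$ and $Z^*Z\in\mathcal O$ a.e. A subspace $E\neq0$ is \emph{dark} if $\pi_E\mathcal O\pi_E\subset\C\pi_E$. This is a closed condition. On a dark subspace, $W$ and $Z$ are a.e.\ multiples of isometries, and $WE$ is dark or zero. For $g(X)=\|X^*X\|^2/\|X\|^2$ we have the variance identity
\begin{equation}\label{eq:var}
\Pi^ng(X)-g(X)=\int\|WX\|^2\,\Big\|\frac{X^*W^*WX}{\|WX\|^2}-\frac{X^*X}{\|X\|^2}\Big\|^2 .
\end{equation}
The left side has $\mu$-integral zero. Hence $\ran Z$ is dark for $\mu$-a.e.\ $Z$. This is the argument of \cite{MK}.

The isometries with dark range form a compact set. It carries the Markov chain that moves from $J$ to $J_1$ with probability $\lambda^2dm$, where $VJ=\lambda J_1$ and $\lambda\ge0$. The ranges form a Markov chain as well. Both kernels are restrictions of $\Pi$, so they are Feller and their Ces\`aro means converge uniformly on continuous functions. The support of a stationary measure is therefore absorbing. Moreover, if $\nu$ is ergodic, the Ces\`aro limit of a continuous $f$ equals $\nu(f)$ on the whole support of $\nu$. In particular, distinct ergodic measures have disjoint supports.

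Put $\mu_\rho(dZ)=\tr(Z\rho Z^*)\mu(dZ)$. Both marginals of the measure
$$\|Z_2Z_1\rho^{1/2}\|^2\,\mu(dZ_2)\mu(dZ_1)$$
equal $\mu_\rho$. Under this measure $\rank Z_2\ge\rank Z_1$ by darkness, so the two ranks are equal a.e. Using darkness again, for $\mu_\rho$-a.e.\ $Z_1$ the subspace $E=\ran Z_1$ satisfies
\begin{equation}\label{eq:max}
\int_{\rank Z>\dim E}\|Z\pi_E\|^2\,\mu(dZ)=0 .
\end{equation}
Let $\bar\nu$ be the image of $\mu_\rho$ under $Z\mapsto\ran Z$, and $\mathcal G$ its support. By continuity, every $E\in\mathcal G$ is dark and satisfies \eqref{eq:max}. Comparing the integrals at $VZ$ and at $Z$ shows that $\bar\nu$ is stationary.

By \eqref{eq:max}, the Ces\`aro limit law of the chain started at $E\in\mathcal G$ is the law of $\ran Z$ under $\tr(Z\pi_EZ^*)\mu(dZ)/\dim E$. This is linear in $\pi_E/\dim E$. The ergodic measures on $\mathcal G$ thus lie in a finite dimensional space. Being mutually singular, they form a finite family $(\bar\nu_\alpha)_{\alpha\in\cP}$. Their supports partition $\mathcal G$, because $\bar\nu$ is a combination of them.

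The stationary laws of isometries that project onto $\bar\nu_\alpha$ form a non empty compact face of the set of all stationary laws. Let $\nu_\alpha$ be an extreme point of that face. It is ergodic, which gives (1), and $\cJ_\alpha$ projects onto the support of $\bar\nu_\alpha$. Equation \eqref{eq:max} gives (2). In (3) we have $\alpha=\beta$ and $J_1=Ju$ for a unitary $u$. The translate of $\nu_\alpha$ by $u$ is ergodic and its support meets $\cJ_\alpha$, so it equals $\nu_\alpha$. Finally, the $Z_2$-marginal of $\|Z_2Z_1\|^2\mu(dZ_2)\mu(dZ_1)$ is $\mu_\rho$, which gives (4).
\end{proof}

Let $\eta=\mu\otimes\mu$. For $z=(Z_2,Z_1)$ with $\ran Z_2\in\mathcal G$, choose a frame $J_z\in\cJ_{\alpha(z)}$ with that range, as a Borel function of $Z_2$, and put $Y_z=J_z^*Z_2Z_1$. For other $z$ put $Y_z=0$, with an arbitrary $\alpha(z)$. Lemma \ref{lem:frames} gives $\int Y_z^*Y_z\,d\eta=1$. It also shows that for $J\in\cJ_\alpha$ and $\eta$-a.e.\ $z$,
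\begin{equation}\label{eq:YJ}
Y_zJ=0,\qquad\text{or}\qquad \alpha(z)=\alpha\ \text{ and }\ Y_zJ=\lambda u\ \text{ with }\lambda>0,\ u\in G_\alpha .
\end{equation}

Let $\cM\subset M_{d,N}$ be the closed cone of all products $JC$ with $J$ a frame. For $X\in M_{d,N}$, and $Y$ a nonnegative multiple of a frame, put
$$\delta(X)=\|X\|\dist(X,\cM),\qquad \hat\delta(Y,X)=\|Y\|\,\|(1-\pi_Y)X\|.$$
The next lemma shows that a perturbation of size $\eps$ moves the state away from $\cM$ by only $O(\eps)$ on average, uniformly in time.

\begin{lemma}\label{lem:contr}
Let $V_\eps(a)$ be linear maps of $M_{d,N}$ such that $\int\|V_\eps X\|^2=\|X\|^2$ and $\int\|V_\eps X-VX\|^2\le c\eps^2\|X\|^2$. Let $W_\eps^{(k)}$ be their products. There are $c'$ and $\kappa<1$ such that, for all $k$ and every frame $J$,
$$\int\delta(W_\eps^{(k)}X)\le c'\big(\kappa^k\delta(X)+\eps\|X\|^2\big),\qquad \int\hat\delta\big(W^{(k)}J,W^{(k)}_\eps JC\big)\le c'\eps\|C\|.$$
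\end{lemma}
\begin{proof}
We regard $(Y,X)$ as a single matrix. Then $\hat\delta$ is continuous and homogeneous on a closed cone preserved by $V$. We have
\begin{equation}\label{eq:proj}
(1-\pi_{WY})WX=(1-\pi_{WY})W(1-\pi_Y)X .
\end{equation}
With the Cauchy--Schwarz inequality this gives $\Pi\hat\delta\le\hat\delta$. Likewise $\Pi\delta\le\delta$, since $V\cM\subset\cM$ at each point, a.e. Parts (2) and (4) of Lemma \ref{lem:frames} give $\Pi_\infty\hat\delta(J,1)=0$ and $\Pi_\infty\delta=\Pi_\infty^2\delta=0$. Hence $c_k=\sup_J\Pi^k\hat\delta(J,1)$ and $\|\Pi^k\delta\|$ decrease to $0$. By \eqref{eq:proj}, $\Pi^k\hat\delta\le c_k\hat\delta$.

Let $\|X\|=1$ and choose a frame $J$ such that $s:=\delta(X)=\|(1-\pi_J)X\|$. Then
$$\|WX\|\le\|WJ\|+s\|W\|,\qquad \dist(WX,\cM)\le s\,\|(1-\pi_{WJ})W\|,$$
so $\Pi^k\delta(X)\le(c_k+d\,s)s$. Choose $k_0$ with $c_{k_0}\le1/4$ and $\|\Pi^{k_0}\delta\|\le1/(8d)$. Treating the cases $s\le1/(4d)$ and $s>1/(4d)$ separately, we get $\Pi^{k_0}\delta\le\delta/2$.

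Over at most $k_0$ steps, replacing $WX$ by $W_\eps X$ changes the integral of $\delta$ by $O(\eps\|X\|^2)$, and that of $\hat\delta$ by $O(\eps\|Y\|\|X\|)$. The integrals of $\|X\|^2$ and of $\|Y\|\|X\|$ do not increase along the dynamics. Iterating over blocks of length $k_0$ proves both bounds, since $\hat\delta(J,JC)=0$.
\end{proof}

\section{Convergence to a continuous measurement}\label{sec:limit}
Recall that statistical experiments \emph{converge weakly} if and only if, for every finite family of parameters with densities $p_1,\dots,p_s$, the integrals $\int g(p_1,\dots,p_s)$ converge for all continuous $g$ that are positively homogeneous of degree one. This is equivalent to convergence in law of the likelihood ratios. On finite parameter sets it is equivalent to convergence in Le Cam's distance \cite{LY,van}.

Our limits are the linear stochastic Schr\"odinger equations of continuous measurement theory \cite{BH}, with an observed sector.

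\begin{definition}[Continuous measurement]\label{def:cm}
A continuous measurement indexed by a set $\cH$ consists of the following data, for each $\alpha$ in a finite set $\cP$:
\begin{itemize}
\item matrices $K^h_\alpha,L^h_{\alpha,1},\dots,L^h_{\alpha,p}$ acting on $\C^{r_\alpha}$, for $h\in\cH$;
\item a probability $\vartheta_\alpha$ on a space of marks $x$, each with a target $\beta(x)\in\cP$ and matrices $R^h_x:\C^{r_\alpha}\to\C^{r_{\beta(x)}}$ that are bounded in $x$.
\end{itemize}
They are required to satisfy
\begin{equation}\label{eq:norm}
K^h_\alpha+K^{h*}_\alpha+\sum_jL_{\alpha,j}^{h*}L^h_{\alpha,j}+\int R_x^{h*}R_x^h\,\vartheta_\alpha(dx)=0 .
\end{equation}
Under a reference probability, draw $z$ from $\eta$, independent Brownian motions $b_j$, and a Poisson process of rate one. Start from $\alpha_0=\alpha(z)$ and $\Phi^h_0=Y_z$. At each Poisson time, draw $x$ from $\vartheta_{\alpha_{t-}}$ and set $\alpha_t=\beta(x)$ and $\Phi^h_t=R_x^h\Phi^h_{t-}$. Between these times,
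$$d\Phi^h_t=\big(K^h_{\alpha_t}+\tfrac12\big)\Phi^h_t\,dt+\sum_jL^h_{\alpha_t,j}\Phi^h_t\,db_j(t).$$
The observation consists of $z$, the Brownian paths and the marked jumps on $[0,1]$. Its law $\mathbb Q_{h,\varrho}$ has density $\tr(\Phi_1^h\varrho\,\Phi_1^{h*})$. The measurement is \emph{linear} if $\cH=\R^D$, the $L^h$ and $R^h$ are linear in $h$, and the $K^h$ are quadratic forms in $h$.
\end{definition}

By \eqref{eq:norm}, $\Phi_t^{h*}\Phi^h_t$ is a martingale, so $\mathbb Q_{h,\varrho}$ is a probability. We write $\mathbb E$ for the reference expectation.

\subsection{A normal form}
Put $T(O)=\int V^*OV$. The Ces\`aro limit of its powers is $T_\infty(O)=\int Z^*OZ\,d\mu$. Let $\pi=\pi_\rho$. Then $Z=\pi Z$ and $V\pi=\pi V\pi$ a.e., and $J=\pi J$ for every frame. The sequence $T^k(1-\pi)$ decreases to $T_\infty(1-\pi)=0$, so $T^k(1-\pi)\le\frac12(1-\pi)$ for some $k$. Hence, for some $\kappa<1$,
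\begin{equation}\label{eq:trans}
\int\|(1-\pi)W^{(k)}X\|^2\le c\,\kappa^{2k}\|(1-\pi)X\|^2 .
\end{equation}

We now split the perturbation into a change of basis, a rotation inside the sectors, and a part orthogonal to $V$. For primitive dynamics this is the gauge decomposition of \cite{GK,GKG}.

\begin{lemma}\label{lem:gauge}
There are anti-Hermitian matrices $S^h$ and $\Lambda^h$, linear in $h\in\R^D$, such that, with $U^h_s=e^{s\Lambda^h}$,
$$V^h_\eps:=e^{-\eps S^h}V_{\theta^*+\eps h}\,e^{\eps S^h}=\big(V+\eps A^h+\eps^2B^h+o(\eps^2)\big)U_\eps^h,\qquad \int V^*A^h=0 .$$
The expansion holds in $L^2$, uniformly for bounded $h$, with $A^h$ linear and $B^h$ quadratic in $h$. Moreover $\Lambda^h=\pi\Lambda^h\pi$, and $\Lambda^h$ commutes a.e.\ with $V$ and $Z$ on $\ran\pi$. Finally, there are matrices $\Lambda_\alpha^h$ commuting with $G_\alpha$ such that $\Lambda^hJ=J\Lambda^h_\alpha$ for all $J\in\cJ_\alpha$.
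\end{lemma}
\begin{proof}
We omit $h$. Let $\dot V$ be the derivative of $V_\theta$ at $\theta^*$ in the direction $h$. The matrix $M=\int V^*\dot V$ is anti-Hermitian. Put $\Lambda=\pi T_\infty(M)\pi$. Since $Z=\pi Z$, we have $T_\infty(\Lambda-M)=0$. So $\Lambda-M=S-T(S)$ for an anti-Hermitian $S$, which we choose linear in $h$. Taylor's formula gives the expansion with
$$A=\dot V+VS-SV-V\Lambda,\qquad \int V^*A=M+S-T(S)-\Lambda=0.$$

From $V\pi=\pi V\pi$ we get $\pi T(\Lambda)\pi=\Lambda$. As $\rho$ is invariant,
$$\int\|(\Lambda V-V\Lambda)\rho^{1/2}\|^2=\tr\rho\big(T(\Lambda^*\Lambda)-T(\Lambda^*)\Lambda-\Lambda^*T(\Lambda)+\Lambda^*\Lambda\big)=0 .$$
Thus on $\ran\pi$ the matrix $\Lambda$ commutes with $V$, hence with $W$ and $Z$.

Fix $J_0\in\cJ_\alpha$ and write $ZJ_0=\lambda J$. Under $\lambda^2\mu$ the frame $J$ has law $\nu_\alpha$, and $\lambda\Lambda J=Z\Lambda J_0$. By Lemma \ref{lem:frames}(2), $\Lambda$ preserves $\ran J$ for a.e.\ $J$, hence for all $J\in\cJ_\alpha$. Write $\Lambda J_0=J_0\Lambda_\alpha$. The same identity now gives $\Lambda J=J\Lambda_\alpha$ a.e., hence on $\cJ_\alpha$. Applying this to $J$ and $Ju$ shows that $\Lambda_\alpha$ commutes with $G_\alpha$.
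\end{proof}

We call $\theta^*$ \emph{tame} if every $\Lambda^h_\alpha$ is scalar. This holds if all $r_\alpha$ equal $1$. It also holds if the fixed points of $T$ are scalar, in particular for irreducible measurements.

Fix a finite family $\cH$ of points of $\R^D$. We take $N=d|\cH|$ and write $X=(X^h)_{h\in\cH}$, each block having $d$ columns. A family $O=(O^h)$ acts by $OX=(O^hX^h)$. Let $W_\eps^{(k)}$ and $\widehat W_\eps^{(k)}$ be the products of $k$ factors $V_\eps$ and $VU_\eps$ respectively, and put
$$\Pi_\eps f(X)=\int f(V_\eps X),\qquad \widehat\Pi_\eps f(X)=\int f(VU_\eps X).$$
Lemma \ref{lem:contr} applies to $V_\eps$. For $J\in\cJ_\alpha$ we have $\widehat W^{(k)}_\eps J=W^{(k)}Je^{\eps k\Lambda_\alpha}$. A telescopic sum gives
\begin{equation}\label{eq:tele}
\int\widehat W_\eps^{(k)*}W^{(k)}_\eps-1=\sum_{j<k}\int\widehat W_\eps^{(j)*}O_\eps W_\eps^{(j)},
\end{equation}
where $O_\eps=\int(VU_\eps)^*V_\eps-1=\eps^2\int V^*B+o(\eps^2)$. Therefore, for all $k$,
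\begin{equation}\label{eq:L2}
\Big\|\int\widehat W_\eps^{(k)*}W^{(k)}_\eps-1\Big\|\le c\eps^2k,\qquad \int\|(W_\eps^{(k)}-\widehat W_\eps^{(k)})X\|^2\le c\eps^2k\|X\|^2 .
\end{equation}
From here on, constants $c$ may depend on the model, on $\cH$ and on a test function. They never depend on $\eps$, on a number of steps, or on a time.

\subsection{The generator}
Let $\mathbb G_\alpha$ be the compact group acting on $M_{r_\alpha,N}$ that is generated by the three mutually commuting families
$$C\mapsto uC\quad(u\in G_\alpha),\qquad C\mapsto(e^{i\varphi_h}C^h)_h\quad(\varphi_h\in\R),\qquad C\mapsto e^{s\Lambda_\alpha}C\quad(s\in\R).$$
We call the second family the \emph{phases}. Let $\cS$ be the Banach space of families $f=(f_\alpha)$ in which each $f_\alpha\in\mathcal C(M_{r_\alpha,N})$ is $\mathbb G_\alpha$-invariant. Its smooth elements are dense, by approximation and averaging. For $f\in\cS$ put
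$$\tilde f(X)=\int f_{\alpha(z)}(Y_zX)\,\eta(dz).$$

\begin{lemma}\label{lem:ext}
We have $\tilde f(JC)=f_\alpha(C)$ for $J\in\cJ_\alpha$. The map $f\mapsto\tilde f$ is an isometry from $\cS$ onto the space of phase invariant $F\in\mathcal C(M_{d,N})$ such that $\Pi F=F$, and $F\circ U_s=F$ on $\cM$ for all $s$. If $f$ is smooth, then $\tilde f$ has a globally Lipschitz derivative, and
\begin{equation}\label{eq:ext}
\tilde f'(JC)[X]=f_\alpha'(C)[J^*X],\qquad |\widehat\Pi_\eps^k\tilde f-\tilde f|\le c\,\eps\,\delta\quad\text{for all }k.
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from \eqref{eq:YJ} and $\int Y_z^*Y_z\,d\eta=1$. These also give $\|\tilde f\|=\|f\|$. Integrating first in $Z_2$ shows that $\tilde f$ is in the range of $\Pi_\infty$, so $\Pi\tilde f=\tilde f$. Conversely, let $F$ be as stated. By Lemma \ref{lem:frames}(1), $F(JC)$ does not depend on $J\in\cJ_\alpha$, so it defines some $f\in\cS$. The function $F-\tilde f$ is $\Pi$-invariant and vanishes on $\cM$. By Lemma \ref{lem:frames}(4) it vanishes everywhere.

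Let $f$ be smooth. We may differentiate under the integral, and the derivative is Lipschitz. In both cases of \eqref{eq:YJ}, invariance and homogeneity give
$$f_{\alpha(z)}'(Y_zJC)[Y_zX]=f_\alpha'(C)[J^*Y_z^*Y_zX].$$
Integration in $z$ yields the first part of \eqref{eq:ext}.

We have $\widehat\Pi_\eps\tilde f-\tilde f=\tilde f\circ U_\eps-\tilde f$. This function vanishes when $X=\pi X$, because then $ZU_\eps X=U_\eps ZX$ and $ZX\in\cM$ for $\mu$-a.e.\ $Z$. Its derivative is $O(\eps\|X\|)$, so it is bounded by $c\eps\|X\|\|(1-\pi)X\|$. Since $(1-\pi)\widehat W_\eps=(1-\pi)W$, a telescopic sum and \eqref{eq:trans} give
$$|\widehat\Pi^k_\eps\tilde f(X)-\tilde f(X)|\le c\eps\sum_{j<k}\kappa^j\|X\|\,\|(1-\pi)X\|\le c\eps\,\delta(X).\qedhere$$
\end{proof}

Fix a smooth $f\in\cS$ and a block length $\ell$, and define
$$Q_\eps=\frac{\Pi_\eps^\ell\tilde f-\widehat\Pi_\eps^\ell\tilde f}{\ell\eps^2},\qquad \dot W^h=\sum_{j=1}^\ell V(a_\ell)\cdots V(a_{j+1})A^h(a_j)V(a_{j-1})\cdots V(a_1).$$
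For $J\in\cJ_\alpha$, write $Y_zW^{(\ell)}J=\lambda u$ as in \eqref{eq:YJ}, with $\lambda=0$ if this product vanishes. Put
\begin{equation}\label{eq:Rxi}
R^h=Y_z\dot W^hJ,\qquad \xi^h=u^*R^h\quad\text{if }\lambda>0 .
\end{equation}
The case $\lambda>0$ will produce the diffusion. The case $\lambda=0$ corresponds to futures that are impossible at $\theta^*$, and will produce the jumps.

\begin{lemma}\label{lem:block}
The function $Q_\eps$ is $c/(\eps\sqrt\ell)$-Lipschitz, and
\begin{equation}\label{eq:Qb}
|Q_\eps(X)|\le c\|X\|^2+\frac{c\,\delta(X)}{\eps\sqrt\ell}.
\end{equation}
For each $J\in\cJ_\alpha$, $Q_\eps(JC)$ converges as $\eps\to0$, uniformly on $\|C\|=1$, to
\begin{align*}
Q_0(J,C)=\frac1\ell\bigg(&\sum_{j<\ell}f_\alpha'(C)\Big[J^*T^j\Big(\int V^*B\Big)JC\Big]\\
&+\frac12\int_{\lambda>0}f''_\alpha(C)[\xi C,\xi C]+\int_{\lambda=0}f_{\alpha(z)}(RC)\bigg),
\end{align*}
where the last two integrals are with respect to $m^{\otimes\ell}\otimes\eta$. The functions $Q_0(J,\cdot)$ are $c$-Lipschitz, uniformly in $J$ and $\ell$.
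\end{lemma}
\begin{proof}
All products have length $\ell$. The derivative of $\ell\eps^2Q_\eps$ at $X$ in the direction $X_1$ is bounded by
$$c\int\Big(\|(W_\eps-\widehat W_\eps)X\|\,\|W_\eps X_1\|+\|\widehat W_\eps X\|\,\|(W_\eps-\widehat W_\eps)X_1\|\Big)\le c\eps\sqrt\ell\,\|X\|\|X_1\|,$$
by \eqref{eq:L2}. This proves the first claim.

Expand $\tilde f(W_\eps JC)$ around $\widehat W_\eps JC\in\cM$. By \eqref{eq:ext} and the invariance of $f$, the integral of the linear term is
$$f_\alpha'(C)\Big[J^*\Big(\int\widehat W_\eps^*W_\eps-1\Big)JC\Big].$$
By \eqref{eq:L2}, this term and the integral of the remainder are both $O(\eps^2\ell\|C\|^2)$. This proves \eqref{eq:Qb} on $\cM$, and the Lipschitz bound extends it to all $X$. By \eqref{eq:tele}, the linear term divided by $\ell\eps^2$ converges to the first term of $Q_0$.

Put $\mathrm r_\beta(x,y)=f_\beta(x+y)-f_\beta(x)-f_\beta'(x)[y]$. The integral of the remainder is
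$$\iint \mathrm r_{\alpha(z)}\big(\lambda ue^{\eps\ell\Lambda_\alpha}C,\ \eps R_\eps C\big)\,dm^{\otimes\ell}d\eta,\qquad R_\eps=\eps^{-1}Y_z(W_\eps-\widehat W_\eps)J .$$
We have $R_\eps\to R$ in $L^2$, and $|\mathrm r_\beta(x,y)-\mathrm r_\beta(x,y_1)|\le c(\|y\|+\|y_1\|)\|y-y_1\|$. So we may replace $R_\eps$ by $R$, at a cost $o(\eps^2)$. After division by $\eps^2$, the integrand is then bounded by $c\|R\|^2$. If $\lambda=0$, it equals $f_{\alpha(z)}(RC)$. If $\lambda>0$, it converges uniformly on $\|C\|=1$ to
$$\tfrac12f''_\alpha(\lambda uC)[RC,RC]=\tfrac12f_\alpha''(C)[\xi C,\xi C].$$
Dominated convergence gives the limit. The last claim follows from the smoothness of $f$ and from $\iint\|R\|^2\le c\ell$.
\end{proof}

Averaging in $J$ and using the stationarity of $\nu_\alpha$, we obtain
\begin{align*}
(\cL_\ell f)_\alpha(C)&:=\int Q_0(J,C)\,\nu_\alpha(dJ)\\
&=f_\alpha'(C)[K_\alpha C]+\frac12\int f_\alpha''(C)[\xi C,\xi C]\,\chi_{\alpha,\ell}(d\xi)+\int f_\beta(RC)\,\vartheta_{\alpha,\ell}(d\beta,dR).
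\end{align*}
Here $K^h_\alpha=\int J^*(\int V^*B^h)J\,\nu_\alpha(dJ)$. The measures $\chi_{\alpha,\ell}$ and $\vartheta_{\alpha,\ell}$ are the images of $\ell^{-1}\nu_\alpha\otimes m^{\otimes\ell}\otimes\eta$ under $\xi$ on $\{\lambda>0\}$ and under $(\alpha(z),R)$ on $\{\lambda=0\}$. We regard $\xi$ and $R$ as linear functions of $h\in\R^D$, so these measures do not depend on $\cH$. The cross terms of $\int\dot W^{h*}\dot W^h$ vanish because $\int V^*A^h=0$. Hence
\begin{equation}\label{eq:mass}
\int\xi^{h*}\xi^h\,d\chi_{\alpha,\ell}+\int R^{h*}R^h\,d\vartheta_{\alpha,\ell}=\int J^*\Big(\int A^{h*}A^h\Big)J\,d\nu_\alpha=-K_\alpha^h-K_\alpha^{h*},
\end{equation}
where the last equality is the second order term of $\int V_\eps^*V_\eps=1$.

Only homogeneous functions are integrated against these measures. We may therefore carry them to unit spheres, where their masses are bounded by \eqref{eq:mass}. Choose once and for all a sequence $\ell_i\to\infty$ along which they converge weakly, and call the limits $\chi_\alpha$ and $\vartheta_\alpha$. They satisfy \eqref{eq:mass}.

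Now average the coefficients over $\tau\in\mathbb G_\alpha$ with the Haar measure, replacing
\begin{equation}\label{eq:avg}
K_\alpha\ \text{ by }\int\tau^*K_\alpha\tau\,d\tau,\qquad \xi\ \text{ by }\ \tau^*\xi\tau,\qquad R\ \text{ by }\ R\tau .
\end{equation}
Write the real second moment tensor of the averaged $\xi$ as $\sum_jL_{\alpha,j}\otimes L_{\alpha,j}$. The $L_{\alpha,j}$ have the same real span as the support of the averaged measure. Rescale $R$ so that the jump measure is a probability, taking $R=0$ if this measure vanishes. By \eqref{eq:mass}, we have obtained a continuous measurement indexed by $\cH$.

If $\theta^*$ is tame, $\mathbb G_\alpha$ is generated by $G_\alpha$ and the phases. The phases affect neither $K$, $\xi$ nor $f_\beta(RC)$. We then average over $G_\alpha$ only, and obtain a linear continuous measurement that does not depend on $\cH$.

Let $(\mathsf P_tf)_\alpha(C)=\mathbb Ef_{\alpha_t}(\Phi_t)$ for the process started at $(\alpha,C)$. By Lemma \ref{lem:core} in the Appendix, $\mathsf P_t$ is a strongly continuous semigroup on $\cS$, and the smooth elements are a core for its generator $\cL$. By construction, for smooth $f\in\cS$,
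\begin{equation}\label{eq:gen}
(\cL f)_\alpha(C)=\lim_{i\to\infty}\int_{\mathbb G_\alpha}(\cL_{\ell_i}f)_\alpha(\tau C)\,d\tau .
\end{equation}

\subsection{The limit theorem}
The convergence in Lemma \ref{lem:block} need not be uniform in $J$. We get around this by proving compactness first, which allows us to start from the stationary law $\nu_\alpha$.

\begin{proposition}\label{prop:semi}
For $f\in\cS$ and $t\ge0$, $\Pi_\eps^{\lfloor t/\eps^2\rfloor}\tilde f$ converges in norm to $\widetilde{\mathsf P_tf}$ as $\eps\to0$.
\end{proposition}
\begin{proof}
\emph{Limit points.} Let $f$ be smooth. By \eqref{eq:ext}, and \eqref{eq:Qb} with $\ell=1$, we have $|\Pi_\eps\tilde f-\tilde f|\le c(\eps^2\|X\|^2+\eps\delta)$. Lemma \ref{lem:contr} then gives
\begin{equation}\label{eq:time}
\|\Pi_\eps^k\tilde f-\tilde f\|\le c(\eps^2k+\eps).
\end{equation}
The functions $F^\eps_t=\Pi_\eps^{\lfloor t/\eps^2\rfloor}\tilde f$ are uniformly Lipschitz, and by \eqref{eq:time} they are asymptotically equicontinuous in $t$. By the Arzel\`a--Ascoli theorem and density, every sequence $\eps\to0$ has a subsequence along which $F_t^\eps$ converges in norm to some $F_t$, for all $t$ and all $f\in\cS$. We work along such a subsequence.

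For smooth $f$, \eqref{eq:L2} and \eqref{eq:time} give
$$\|\widehat\Pi_\eps^kF_t^\eps-F^\eps_t\|\le c(\eps\sqrt k+\eps^2k+\eps).$$
Taking $k=1$ yields $\Pi F_t=F_t$. Hence $\widehat\Pi^k_\eps F_t(JC)=F_t(Je^{\eps k\Lambda_\alpha}C)$, and taking $k=\lfloor s/\eps\rfloor$ shows that $F_t\circ U_s=F_t$ on $\cM$. Phase invariance is clear. By Lemma \ref{lem:ext} and density, $F_t=\widetilde{\mathsf S_tf}$ for contractions $\mathsf S_t$ of $\cS$. By \eqref{eq:time} they form a strongly continuous semigroup.

\emph{The generator.} Fix a smooth $f$, a sector $\alpha$, a matrix $C$ with $\|C\|=1$, a block length $\ell$, and $0<t\le1/16$. Let $k$ range over the multiples of $\ell$ in $[0,t/\eps^2]$. A telescopic sum gives
\begin{equation}\label{eq:sum}
(\mathsf S_tf-f)_\alpha(C)=\lim_{\eps\to0}\ \ell\eps^2\sum_k\int\Pi_\eps^k\Big(Q_\eps+\frac{\widehat\Pi_\eps^\ell\tilde f-\tilde f}{\ell\eps^2}\Big)(JC)\,\nu_\alpha(dJ).
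\end{equation}
By \eqref{eq:ext} and Lemma \ref{lem:contr}, the fraction contributes at most $c/\ell$ to each integral.

For the term $Q_\eps$ we work with the measure $\nu_\alpha\otimes m^{\otimes k}$, and write
$$W^{(k)}J=\lambda J_k,\qquad X_k=W_\eps^{(k)}JC,\qquad C_k=e^{\eps k\Lambda_\alpha}C .$$
Under the probability density $\lambda^2$, the frame $J_k$ has law $\nu_\alpha$. By \eqref{eq:L2}, the integral of $\|X_k-\lambda J_kC_k\|^2$ is at most $ct$. Call a point \emph{good} if $\lambda>0$ and $\|X_k-\lambda J_kC_k\|\le t^{1/4}\lambda$.

The integral of $\lambda^2+\|X_k\|^2$ over the other points is at most $c\sqrt t$. By \eqref{eq:Qb} and Lemma \ref{lem:contr}, the integral of $|Q_\eps(X_k)|+\lambda^2|Q_0(J_k,C_k)|$ over them is at most $c(\sqrt t+\ell^{-1/2})$.

At a good point we have $\|X_k\|\le2\lambda$, and $\pi_{J_k}X_k=\lambda J_kC'$ with $\|C'-C_k\|\le t^{1/4}$. Put
$$e_\eps(J)=\sup_{\|C_0\|=1}|Q_\eps(JC_0)-Q_0(J,C_0)|.$$
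Replace $X_k$ by $\lambda J_kC'$, then $Q_\eps$ by $Q_0$, then $C'$ by $C_k$. Lemma \ref{lem:block} gives
$$|Q_\eps(X_k)-\lambda^2Q_0(J_k,C_k)|\le\frac{c\,\hat\delta(\lambda J_k,X_k)}{\eps\sqrt\ell}+c\lambda^2\big(e_\eps(J_k)+t^{1/4}\big).$$
Using the second bound of Lemma \ref{lem:contr}, we conclude that
$$\Big|\int\Pi_\eps^kQ_\eps(JC)\,\nu_\alpha(dJ)-(\cL_\ell f)_\alpha(C_k)\Big|\le c\Big(t^{1/4}+\ell^{-1/2}+\int e_\eps\,d\nu_\alpha\Big).$$
The last integral does not depend on $k$, and tends to $0$ by bounded convergence.

The function $(\cL_\ell f)_\alpha$ is continuous. As the limit of $\int Q_\eps(J\,\cdot\,)\nu_\alpha(dJ)$, it is invariant under $G_\alpha$ and the phases. Its mean along the flow $e^{s\Lambda_\alpha}$ is therefore its mean over $\mathbb G_\alpha$. The points $\eps k$ subdivide $[0,t/\eps]$ with mesh $\eps\ell$, so \eqref{eq:sum} yields
$$\Big|\frac{(\mathsf S_tf-f)_\alpha(C)}t-\int_{\mathbb G_\alpha}(\cL_\ell f)_\alpha(\tau C)\,d\tau\Big|\le c\big(t^{1/4}+\ell^{-1/2}\big).$$
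Let $\ell=\ell_i\to\infty$. By \eqref{eq:gen}, $\|t^{-1}(\mathsf S_tf-f)-\cL f\|\le ct^{1/4}$. The generator of $\mathsf S_t$ thus agrees with $\cL$ on a core of $\cL$, which forces $\mathsf S_t=\mathsf P_t$. All limit points coincide, and the proposition follows.
\end{proof}

We can now prove the main theorem.

\begin{thm}[Limit experiment]\label{thm:main}
Assume that {\bf R} holds and let $\theta^*$ be any point of $\Theta$.
\begin{enumerate}
\item For every finite $\cH\subset\R^D$, the experiments $(\mathbb P^n_{\theta^*+h/\sqrt n,\,\varrho})$, indexed by $h\in\cH$ and by all initial states $\varrho$, converge weakly to a continuous measurement $(\mathbb Q_{h,\varrho})$. Its sectors are those of Lemma \ref{lem:frames}, and its coefficients are given by \eqref{eq:Rxi} and \eqref{eq:avg}.
\item If $\theta^*$ is tame, a single linear continuous measurement is the limit for all $h\in\R^D$. The convergence then holds in Le Cam's distance, with $h$ in any compact set and $\varrho$ arbitrary.
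\end{enumerate}
\end{thm}
\begin{proof}
Let $F$ be continuous and homogeneous, and depend only on the matrices $X^{h*}X^h$. The same formula defines an element $f\in\cS$, and $F=\tilde f$ on $\cM$. So for every $\iota>0$ there is $c_\iota$ such that $|F-\tilde f|\le\iota\|X\|^2+c_\iota\delta$. Put $\eps=n^{-1/2}$. By Lemma \ref{lem:contr}, $\|\Pi_\eps^n(F-\tilde f)\|\to0$. The point $X_\eps=(e^{-\eps S^h})_h$ tends to $(1)_h$, so Proposition \ref{prop:semi} gives
\begin{equation}\label{eq:conv}
\int F\big((W^{(n)}_{\theta^*+h/\sqrt n})_{h\in\cH}\big)=\Pi_\eps^nF(X_\eps)\longrightarrow\mathbb E\,F\big((\Phi^h_1)_{h\in\cH}\big).
\end{equation}
The choice $F(X)=g\big((\tr X^{h_i}\varrho_iX^{h_i*})_i\big)$ proves (1).

Let $\theta^*$ be tame. We have already seen that the limit is linear and independent of $\cH$. In this case the proof also allows each member $h$ of $\cH$ to be replaced by a sequence $h_n\to h$. Indeed, $\int V^*A^{h_n}=0$ exactly, the limits of $\eps^{-2}O_\eps$ and $R_\eps$ are unchanged, and $U^{h_n}_s$ acts on $\cM$ by phases. Taking $\cH=(h,h)$ and $g(p_1,p_2)=|p_1-p_2|$, we find that the laws at $h_n$ and at $h$ are at total variation distance $o(1)$.

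The local experiments are thus asymptotically equicontinuous in $h$. They are Lipschitz in $\varrho$, and $\mathbb Q_{h,\varrho}$ is continuous in total variation. On a compact set, Le Cam's distance exceeds its value on a finite net by at most the sum of the two moduli of continuity. This proves (2).
\end{proof}

\noindent\textbf{Remark:} Conversely, every linear continuous measurement started in a given sector is such a limit. Take $\C^d=\bigoplus_\alpha\C^{r_\alpha}$. Let one outcome be the current sector together with an observation of length one, and let $V_\theta$ be the corresponding propagator $\Phi_1^\theta$. It solves a linear equation with bounded coefficients that are polynomial in $\theta$, so {\bf R} holds. At $\theta=h/\sqrt n$, the first $n$ outcomes form an observation on $[0,n]$ with coefficients $K^h/n$, $L^h/\sqrt n$ and $R^h/\sqrt n$. After dividing time by $n$ and the Brownian paths by $\sqrt n$, this is exactly the observation on $[0,1]$ with parameter $h$.

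\section{Local Asymptotic Mixed Normality}\label{sec:LAMN}

\begin{definition}[LAMN]
The model is LAMN at $\theta^*$ for the initial state $\varrho$ if $(\mathbb P^n_{\theta^*+h/\sqrt n,\varrho})_{h\in\R^D}$ converges weakly to the following experiment. One observes a positive semidefinite matrix $I$, whose law does not depend on $h$, and a vector $\Delta$ with conditional law $\mathcal N(Ih,I)$.
\end{definition}

The log likelihood ratios then converge jointly in law, under $\theta^*$, to $h^{\mathsf T}\Delta-\frac12h^{\mathsf T}Ih$. In particular the LAMN property of \cite{BGP} holds. The next result says that this happens exactly when the limit measurement never jumps and learns nothing about the state inside a sector.

\begin{proposition}\label{prop:crit}
The model is LAMN at $\theta^*$ for every initial state if and only if, for all $\alpha$ and $h$,
\begin{equation}\label{eq:crit}
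R^h=0\quad\vartheta_\alpha\text{-a.e.},\qquad \xi^h+\xi^{h*}\text{ is scalar}\quad\chi_\alpha\text{-a.e.}
\end{equation}
In that case write $\xi^h+\xi^{h*}=h^{\mathsf T}v(\xi)\,1$. Then $I=I_{\theta^*}(\Gamma)$, where
$$I_{\theta^*}(\alpha)=\int vv^{\mathsf T}d\chi_\alpha,\qquad \operatorname{Pr}(\Gamma=\alpha)=q_{\theta^*}(\alpha):=\int_{\alpha(z)=\alpha}\tr(Y_z\varrho Y_z^*)\,d\eta .$$
\end{proposition}
\begin{proof}
Conditions \eqref{eq:crit} are unaffected by the averaging \eqref{eq:avg}. Suppose that they hold, and fix $\cH$. Then $L^h_{\alpha,j}+L^{h*}_{\alpha,j}$ is a scalar $v_{\alpha,j}^h$, and $\sum_jv_{\alpha,j}^hv_{\alpha,j}^{h'}=h^{\mathsf T}I_{\theta^*}(\alpha)h'$. No jump occurs under $\mathbb Q_{h,\varrho}$. By It\^o's formula, the density of $(z,b)$ is
$$\tr(Y_z\varrho Y_z^*)\exp\Big(\sum_jv^h_{\alpha(z),j}\,b_j(1)-\frac12h^{\mathsf T}I_{\theta^*}(\alpha(z))h\Big).$$
These are the likelihoods of the announced experiment.

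Conversely, assume LAMN for every initial state. Fix $h$ and $J\in\cJ_\alpha$, and take $\varrho=J\sigma J^*$ with $\sigma$ a state on $\C^{r_\alpha}$. Let $\sigma_s$ be $\Phi_s\varrho\Phi_s^*$ divided by its trace. By \eqref{eq:YJ}, the limit starts in the sector $\alpha$ with $\sigma_0=u\sigma u^*$ and $u\in G_\alpha$. Moreover $\mathbb Q_{0,\varrho}$ does not depend on $\sigma$. It has no jumps, since $R^0=0$. LAMN implies $\mathbb Q_{h,\varrho}\ll\mathbb Q_{0,\varrho}$, so $\mathbb Q_{h,\varrho}$ has no jumps either. For invertible $\sigma$ this forces $R^h=0$ a.e.

Now take $\cH=\{0,th\}$ with $t>0$. The group $\mathbb G_\alpha$ does not depend on $t$, so the diffusion coefficients are $tL_j$, with $L_j$ fixed. By Girsanov's theorem, the Kullback--Leibler divergence is
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb Q_{th,\varrho}|\mathbb Q_{0,\varrho})=\frac{t^2}2\,\mathbb E_{\mathbb Q_{th,\varrho}}\int_0^1\Upsilon(\sigma_s)\,ds,\qquad \Upsilon(\sigma)=\sum_j\big(\tr\sigma(L_j+L_j^*)\big)^2 .
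\end{equation}
Under LAMN this is proportional to $t^2$. Letting $t\to0$ and using the $G_\alpha$-invariance of $\Upsilon$, we see that it equals $t^2\Upsilon(\sigma)/2$ for all $t$.

The law $\mathbb Q_{th,\varrho}$ is affine in $\sigma$. The divergence of an equal mixture of two laws differs from the mean of their divergences by at most $\ln2$. Letting $t\to\infty$ shows that $\Upsilon$ is affine. Each $\tr\sigma(L_j+L_j^*)$ is then constant in $\sigma$, which is the second condition in \eqref{eq:crit}.
\end{proof}

\begin{thm}[LAMN almost everywhere]\label{thm:ae}
Assume that {\bf R} holds. For Lebesgue almost every $\theta\in\Theta$, the model is LAMN at $\theta$ for every initial state.
\end{thm}
\begin{proof}
We use the following observation, which goes back to \cite{LC}. Let $\psi_n$ be uniformly bounded measurable functions such that $\psi_n(\theta)$ and $\psi_n(\theta+h/\sqrt n)$ both converge for every $\theta$. Then the two limits agree a.e., because they have the same integral against every continuous function with compact support in $\Theta$.

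By linearity it is enough to prove \eqref{eq:crit} a.e.\ for a fixed basis vector $h$.

Take $\varrho=1/d$ and omit it from the notation. For $0<s<1$ put $H_s(\mathbb P,\mathbb Q)=\int(d\mathbb P)^s(d\mathbb Q)^{1-s}$. Apply the observation, with the shift $-h$, to $\psi_n(\theta)=H_s(\mathbb P^n_\theta,\mathbb P^n_{\theta+h/\sqrt n})$. By Theorem \ref{thm:main} with $\cH=\{-h,0,h\}$, at a.e.\ $\theta$ the limit satisfies
$$H_s(\mathbb Q_0,\mathbb Q_h)=H_s(\mathbb Q_{-h},\mathbb Q_0)\qquad\text{for all rational }s.$$
Now $\mathbb Q_0\ll\mathbb Q_{-h}$, because $\mathbb Q_0$ has no jumps and the propagator between jumps is invertible. The right side thus tends to $1$ as $s\to0$. It follows that $\mathbb Q_h\ll\mathbb Q_0$, so $\mathbb Q_h$ has no jumps. Every initial state is dominated by a multiple of $1/d$, so the same is true for all of them. As in Proposition \ref{prop:crit}, this gives $R^h=0$ in every sector.

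Next apply the observation to $\psi_n(\theta)=\int g(W_\theta^{(n)})$, where $g(X)=\|X^*X\|^2/\|X\|^2$. By \eqref{eq:conv}, at a.e.\ $\theta$,
$$\mathbb E\,g(\Phi_1^h)=\mathbb E\,g(\Phi_1^0)=\int g(Y_z)\,d\eta=\mathbb E\,g(\Phi_0^h).$$
The variance identity \eqref{eq:var} holds for the martingale $\Phi_t^{h*}\Phi^h_t$. It shows that this martingale stays proportional to $Y_z^*Y_z$ on $[0,1]$. By \eqref{eq:YJ}, for each $\alpha$ there is a positive probability that $\alpha(z)=\alpha$ and $Y_z$ is onto. On this event, the Brownian coefficients of the martingale at time $0$ are $Y_z^*(L_{\alpha,j}^h+L_{\alpha,j}^{h*})Y_z$. They must be proportional to $Y_z^*Y_z$, so $L_{\alpha,j}^h+L_{\alpha,j}^{h*}$ is scalar. This is the second condition in \eqref{eq:crit}.
\end{proof}

\begin{corollary}
Fix an initial state and a sequence of estimators $(\hat\theta_n)$.
\begin{enumerate}
\item For a.e.\ $\theta$ the following holds. Suppose that $I_\theta(\Gamma)$ is a.s.\ invertible, and that for every $h$, $\sqrt n(\hat\theta_n-\theta-h/\sqrt n)$ converges in law under $\theta+h/\sqrt n$ to the same square integrable limit. Then the covariance of this limit is at least $\sum_\alpha q_\theta(\alpha)I_\theta(\alpha)^{-1}$, the sum being over $q_\theta(\alpha)>0$.
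\item The set of $\theta$ at which $\sqrt n(\hat\theta_n-\theta)\to0$ in probability is Lebesgue null.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) follows from Theorem \ref{thm:ae} and the convolution theorem for LAMN models \cite[Corollary 9.9]{van}. For (2), let $E$ be a compact subset of the set in question, $h$ a unit vector, and $\psi_n(\theta)=\mathbb P^n_\theta(\sqrt n|\hat\theta_n-\theta|\ge1/2)$. Then $\int_E\psi_n\to0$. By continuity of translations in $L^1$, also $\int_E\psi_n(\theta+h/\sqrt n)\,d\theta\to0$. At every LAMN point of $E$, contiguity gives $\psi_n(\theta+h/\sqrt n)\to1$. Hence $E$ is null.
\end{proof}

\section{Applications to Quantum Non Demolition measurements}\label{sec:QND}
Suppose that $\mathcal A$ is finite and that the measurement is QND at $\theta^*$:
$$V(j)=\sum_{\alpha=1}^dc_\alpha(j)\,\pi_{e_\alpha},$$
where $(e_\alpha)$ is an orthonormal basis and the probability vectors $(|c_\alpha(j)|^2)_j$ are positive and pairwise distinct. In contrast with \cite{BGP}, we impose no structure on $V_\theta$ for $\theta\ne\theta^*$. This is the situation of an experimenter who wants to check that an apparatus is non demolishing.

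The state collapses onto one of the $e_\alpha$ \cite{BBB}, so $\mu$ is carried by the multiples of the $\pi_{e_\alpha}$. The sectors are the lines $\C e_\alpha$, and $\theta^*$ is tame. Put $w_{\beta\alpha}(j)=\langle e_\beta,\dot V(j)e_\alpha\rangle$, which is linear in $h$, and $\kappa_{\beta\alpha}=\langle c_\beta,c_\alpha\rangle$. The map $T$ multiplies the $(\beta,\alpha)$ entry of a matrix by $\kappa_{\beta\alpha}$. For $\beta\ne\alpha$, the proof of Lemma \ref{lem:gauge} thus gives
$$S_{\beta\alpha}=-\frac{\langle c_\beta,w_{\beta\alpha}\rangle}{1-\kappa_{\beta\alpha}},\qquad A_{\beta\alpha}=w_{\beta\alpha}+S_{\beta\alpha}(c_\beta-c_\alpha).$$
In \eqref{eq:Rxi}, when $Y_z\neq0$, we have $\lambda=0$ exactly if $\alpha(z)\neq\alpha$. Since $\pi_{e_\beta}$ commutes with $V$, the cross terms of $\int\|\pi_{e_\beta}\dot We_\alpha\|^2$ vanish. So for every $\ell$, the rate of jumps from $\alpha$ to $\beta$ is
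$$\gamma_{\alpha\beta}(h)=\Big\|w_{\beta\alpha}-\frac{\langle c_\beta,w_{\beta\alpha}\rangle}{1-\kappa_{\beta\alpha}}\,(c_\beta-c_\alpha)\Big\|^2 .$$
If $\lambda>0$, then $(\xi^h+\xi^{h*})/\lambda$ is the score, in the direction $h$, of $\ell$ independent draws from $p_\theta(j|\alpha)=\|V_\theta(j)e_\alpha\|^2$. Let $I(\alpha)$ be the Fisher information of this multinomial law at $\theta^*$.

The limit experiment is now explicit. One observes on $[0,1]$ a Markov chain $(\Gamma_t)$, with initial law $\langle e_\alpha,\varrho e_\alpha\rangle$ and rates $\gamma_{\alpha\beta}(h)$, together with the marks of its jumps. One also observes
$$d\Delta_t=I(\Gamma_t)h\,dt+I(\Gamma_t)^{1/2}\,d\tilde b(t),$$
where $\tilde b$ is a standard Brownian motion. The model is LAMN for every $\varrho$ if and only if all the rates vanish. If the whole family is QND in the basis $(e_\alpha)$, then $w_{\beta\alpha}=0$ for $\beta\neq\alpha$, and we recover the LAMN theorem of \cite{BGP}.

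For a weak drive $V_\theta=Ve^{-i\theta H}$ at $\theta^*=0$, we find $I(\alpha)=0$ and
$$\gamma_{\alpha\beta}(h)=h^2\,|\langle e_\beta,He_\alpha\rangle|^2\,\frac{1-|\kappa_{\beta\alpha}|^2}{|1-\kappa_{\beta\alpha}|^2}.$$
These are the discrete time counterparts of the quantum jump rates of \cite{BBT,BCFFS}. Theorem \ref{thm:main} shows that the whole record is asymptotically no more informative about the drive than these jumps.
\bigskip

\noindent{\bf Toy example with perfect mixing:}\\
Let $d=2$ and let $\mathsf s_1,\mathsf s_2,\mathsf s_3$ be the Pauli matrices. A weak measurement of $\mathsf s_3$ is followed by a recorded rotation $u$, drawn from the Haar measure of $SU(2)$:
$$V_\theta(u,\pm)=u\,(\cos\theta\pm\sin\theta\;\mathsf s_3)/\sqrt2 .$$
For every $\theta$, the averaged dynamics sends every state to $1/2$ in one step. At $\theta^*=0$ the outcomes are i.i.d., and there is a single sector, with $r=2$ and $G=SU(2)$. There are no jumps, and \eqref{eq:Rxi} gives $\xi^h=\lambda h\sum_k\pm_k\,J_k^*\mathsf s_3J_k$, where the $J_k$ are the successive frames. Omitting the Poisson clock, the limit likelihood is $\tr(\Phi_1\varrho\Phi_1^*)$, up to an observed initial rotation, with
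$$d\Phi_t=-\frac{h^2}2\Phi_t\,dt+\frac h{\sqrt3}\sum_{j=1}^3\mathsf s_j\Phi_t\,db_j(t),\qquad\Phi_0=1 .$$
This is the isotropic measurement of a spin \cite{SJRKD}, whose coefficients do not commute. For $\varrho=1/2$, formula \eqref{eq:KL} gives a divergence that is positive for $h\neq0$ and is $o(h^2)$ as $h\to0$. The model is therefore not LAMN at $0$. So no mixing assumption on the averaged dynamics can remove the exceptional set in Theorem \ref{thm:ae}.
\bigskip

\noindent{\bf Toy example with a fast rotation:}\\
Let $V_\theta(\pm)=e^{-i\theta_2\mathsf s_1}(\cos\theta_1\pm\sin\theta_1\,\mathsf s_3)/\sqrt2$ and $\theta^*=0$. Here $\Lambda^h=-ih_2\mathsf s_1$, so $\theta^*$ is not tame. The averaging \eqref{eq:avg} rotates the coefficient $h_1\mathsf s_3$ at frequency $2h_2$. Local parameters with different values of $|h_2|$ are then driven by independent Brownian motions. The limit exists on every finite set but is discontinuous in $h$, so the tameness assumption in Theorem \ref{thm:main}(2) cannot be dropped.

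\appendix
\section{The semigroup of a continuous measurement}

\begin{lemma}\label{lem:core}
For the averaged coefficients of Section \ref{sec:limit}, $(\mathsf P_t)$ is a strongly continuous semigroup on $\cS$. The smooth elements of $\cS$ form a core for its generator, which acts on them by
$$(\cL f)_\alpha(C)=f_\alpha'(C)[K_\alpha C]+\frac12\sum_jf_\alpha''(C)[L_{\alpha,j}C,L_{\alpha,j}C]+\int f_{\beta(x)}(R_xC)\,\vartheta_\alpha(dx).$$
\end{lemma}
\begin{proof}
Let $d\Psi_t=K_\alpha\Psi_t\,dt+\sum_jL_{\alpha,j}\Psi_t\,db_j$ with $\Psi_0=1$. Both $\Psi_t$ and $\Psi_t^{-1}$ solve linear equations with constant coefficients, so they have moments of all orders. For $\tau\in\mathbb G_\alpha$, the process $\tau^*\Psi\tau$ has the same drift and covariance coefficients as $\Psi$, hence the same law. Thus $(\mathsf D_tf)_\alpha(C)=\mathbb Ef_\alpha(\Psi_tC)$ defines a strongly continuous semigroup on $\cS$.

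The $k$-th derivative of a smooth $f$ is $O(\|C\|^{2-k})$. We may therefore differentiate under the expectation, and $\mathsf D_t$ preserves smoothness. By It\^o's formula, smooth elements belong to the domain of its generator, which is given by the first two terms of $\cL$. A dense invariant subspace of the domain is a core \cite[Chapter 1, Proposition 3.3]{EK}.

The third term of $\cL$ is a bounded operator on $\cS$. The sum is therefore a generator with the same core, and its semigroup is given by the Dyson series. Conditioning on the jump times identifies this series with $\mathsf P_t$. Indeed, the term $\frac12$ in Definition \ref{def:cm} produces a factor $e^t$, which cancels the factor $e^{-t}$ of the Poisson law.
\end{proof}

\end{document}
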